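# Infection Sources Identification with Random Sources: Matching the Ground-Truth Cost up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a cascade starts from random nodes of an arbitrary network. Can we efficiently find seeds that explain the infected set nearly as well as the true sources do? We measure an explanation by its expected symmetric difference from the infected set, the objective of Infection Sources Identification (ISI). Known approximation ratios for ISI can be polynomial in the outbreak size. With edge-dependent probabilities, we show that even the cost of the true sources is hard to approach within $2^{\log^{1-c}n}$ when an adversary chooses them.

Random sources remove this barrier. Let each node be a source independently with the same unknown probability, and let the infection model and duration be known. Let $\eta$ be the fraction of infections that a rerun from the true sources misses. On **every** network, our polynomial-time algorithm DISC has expected cost at most $\frac12(\ln\frac1\eta+2)^2$ times that of the true sources, up to an arbitrarily small sampling error. This also gives a factor of $O(\log^2 n)$.

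If no node is infected with probability above $1/(1+\ln\frac1\eta)$, the factor improves to $\frac12\ln\frac1\eta+2$. For directed networks of this class we prove a low-degree lower bound with the same leading term as $\eta\to0$. This is evidence, though not a proof, that no efficient algorithm improves the constant $\frac12$.

## 1. Introduction

After a rumor or a virus has spread, an investigator often has only the network and the set $V_I$ of infected nodes. Nguyen, Ghosh, Mayo and Dinh [1] proposed explaining this snapshot by a seed set, of any size, whose cascade is closest to $V_I$ in expected symmetric difference. Their algorithm SISI has ratio about $2\Delta$, where $\Delta$ is the largest number of infected nodes able to infect one node. They also proved hardness within $2^{\log^{1-c}n}$.

Their experiments follow a different protocol from their theory. They draw the sources uniformly at random, run a cascade, and compare the cost of the output with the cost of the true sources, the *ground truth*. We ask what can be guaranteed under this protocol when the network is still a worst-case one. There are three obstacles.

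- Being a real cascade does not make a snapshot easy. With worst-case sources, the hardness survives (Theorem 1).
- Random sources do not make $\Delta$ small. It can still equal $|V_I|$.
- The sources need not be identifiable, and their number is unknown, so we cannot start by recovering them.

Our approach rests on one observation. Consider the set of nodes that would infect a given node in a simulated cascade. If this set is large, random sources very probably meet it, so giving up on it loses little against the ground truth. If it is small, random sources meet it only a few times, so charging each seed in it separately also loses little. The cost of false infections then becomes linear in the seeds, and a greedy rule applies.

Our contributions are as follows, with $L=\ln(1/\eta)$. The guarantees hold in expectation, up to sampling error. They are relative to the ground truth, whose cost can exceed the ISI optimum.

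- For independent random sources, DISC has factor $\frac12(L+2)^2$ on every network. The factor is $O(L+1)$ when the nodes' infection probabilities are bounded away from 1. It is $\frac12L+2$ when they are at most $1/(L+1)$ (Theorem 2 and Corollary 1).
- A squared-logarithmic factor holds even if an adversary sees the random sources and then writes any snapshot containing them. This version also allows a fixed number of uniformly random sources (Theorem 3).
- On some directed networks with infection probabilities at most $1/(L+1)$, polynomials of degree $n^{\Omega(1)}$ cannot separate real snapshots from snapshots that have no explanation within factor $\frac12(L-3\ln L)$. Here $\eta$ is a small constant (Theorem 4).

**Related works.** The symmetric-difference objective is due to Lappas et al. [2], and Bulteau et al. [3] studied its exact and parameterized complexity. After sampling, ISI is an instance of Positive-Negative Partial Set Cover [4], a two-sided form of Red-Blue Set Cover [5]. The best general ratio we know for these problems is $\tilde O(k^{1/3})$ for $k$ sets, by Chlamtáč, Makarychev and Vakilian [6]. Here $k=|V_I|$. This ratio and that of SISI hold against the optimum, and hence against the ground truth. We know of no better earlier bound for random sources in general networks.

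Other work has different goals. Shah and Zaman [7] locate a single source in a tree. Mishra et al. [8] approximate the most likely cascade given pooled tests.

The ingredients of DISC have precedents. Reverse sampling is due to Borgs et al. [9], and its red and blue form to [1]. Discarding red elements of high degree is a step in [6]. Counting false positives with multiplicity is the Hamming loss of rule learning, which can be arbitrarily bad in the worst case [10]. Lemma 1 is essentially the greedy guarantee of Jin et al. [11]. Our contribution is the analysis under random sources.

Our lower bound uses a constant-column group testing design. Coja-Oghlan et al. [12] proved low-degree hardness of detection for such designs. We embed one in a cascade, prove a gap in the ISI objective, and give a direct proof of the low-degree bound that we need.

**Organization.** Section 2 defines the problem and treats worst-case sources. Section 3 presents DISC, and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 discusses extensions and limits.

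## 2. Models and Problem Definition

The network is a directed graph $G=(V,E)$ with $n$ nodes.

| Notation | Description |
|---|---|
| $S^*$, $V_I$, $k$ | True sources, snapshot, size of the snapshot |
| $V(S)$ | Random set infected from seeds $S$ |
| $R_v$ | Random set of nodes that would infect $v$ |
| $D(S,X)$ | Expected symmetric difference of $V(S)$ and $X$ |
| $K$, $\sigma$ | Expected outbreak size, expected ground-truth cost |
| $p_v$ | Probability that $v\in V(S^*)$ |
| $\eta$, $L$ | Noise bound, $\ln(1/\eta)$ |

### 2.1 Infection Model

In the Susceptible-Infected (SI) model, the seeds are infected at time 0. In each later step, every infected node infects each out-neighbor independently with probability $\beta$. The set $V(S)$ consists of the nodes infected by time $\tau$.

Equivalently, give the edges independent geometric delays. The *reverse reachable (RR) set* $R_v$ contains the nodes with a path of total delay at most $\tau$ to $v$. Then
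$$V(S)=\{v: R_v\cap S\neq\emptyset\}.\tag{1}$$
Our upper bounds use only (1), the fact that $v\in R_v$, and the ability to sample $R_v$. They therefore also cover edge-dependent probabilities and the Independent Cascade and Linear Threshold models [13], with or without a deadline.

### 2.2 Problem Formulation

The cost of seeds $S$ for a snapshot $X$ is
$$D(S,X)=\sum_{v\in X}\Pr[R_v\cap S=\emptyset]+\sum_{v\notin X}\Pr[R_v\cap S\ne\emptyset].\tag{2}$$
The RR sets in (2) are fresh, that is, independent of whatever produced $S$ and $X$.

**Definition 1 (ISI with random sources).** Each node joins $S^*$ independently with probability $q\in(0,1)$, and one cascade produces $V_I=V(S^*)$. Given $G$, the infection model, $\tau$ and $V_I$, but not $q$, find $\hat S\subseteq V_I$ with small $\mathbb E D(\hat S,V_I)$.

Averaging over both the sources and the cascade, put
$$p_v=\Pr[v\in V(S^*)],\qquad K=\sum_v p_v,\qquad \sigma=\mathbb E D(S^*,V_I).$$
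Given $S^*$, the snapshot and a fresh cascade are independent and identically distributed. Hence
$$\text{each sum in (2) has expectation }\sigma/2\text{ at }(S,X)=(S^*,V_I).\tag{3}$$
So $\sigma/2K$ is the fraction of infections missed by a rerun. We call $\eta\in(0,1)$ a *noise bound* if $\sigma\le2\eta K$.

For example, in the SI model $\sigma/2K\le1-\beta^\tau$ on every network. Indeed, a rerun follows a given path of at most $\tau$ edges without waiting with probability at least $\beta^\tau$. The empty set has expected cost $K$, so the interesting case is that of small noise.

### 2.3 Hardness for Worst-Case Sources

We first show that some assumption on the sources is needed.

**Theorem 1.** Fix $c\in(0,1)$, and consider the SI model with edge-dependent probabilities and $\tau=2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves
$$\mathbb E D(\hat S,V_I)\le 2^{\log^{1-c}n}\,\mathbb E D(S^*,V_I)+n^{-3}$$
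for every network and every fixed $S^*$, where $V_I=V(S^*)$.

*Proof.* Red-Blue Set Cover asks for sets that cover all blue elements and as few red elements as possible. It is NP-hard to approximate within $2^{\log^{1-c'}n}$ for every fixed $c'>0$ [5, 14]. Take an instance with optimum $\mathrm{opt}\ge1$.

Create a node for each set, a node $e$ and a leaf $e'$ for each element, and one guard node. Add the following edges with probability 1:

- from each set to its elements;
- from each blue element to its leaf, to all sets, and to all red elements;
- from each blue leaf to the guard.

Finally, add an edge of probability $\rho=n^{-3}$ from each red element to its leaf. Let $X_0$ contain all nodes except the guard and the red leaves.

Let $S^*$ be an optimal cover. Its cascade contains $X_0$. It also contains each of $\mathrm{opt}$ red leaves with probability $\rho$, and nothing else. Thus $\mathbb E D(S^*,V_I)\le2\rho\,\mathrm{opt}$ and $\Pr[V_I=X_0]\ge\frac12$.

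Write $\alpha=2^{\log^{1-c}n}$. On input $X_0$, the assumed algorithm has expected cost at most $6\alpha\rho\,\mathrm{opt}$. With probability at least $\frac23$ its cost is at most $18\alpha\rho\,\mathrm{opt}$, which is below 1 for large $n$.

A solution of cost below 1 contains no blue element or blue leaf, since these would infect the guard. It must still infect every blue leaf, so its set nodes form a cover. Each red element in that cover costs at least $\rho$. We obtain an $18\alpha$-approximation, contradicting the hardness result for $c'=c/2$. ∎

## 3. The DISC Algorithm

**Outline.** DISC (Discard and Cover) samples RR sets and discards the large ones rooted at uninfected nodes. It turns the remaining sets rooted at uninfected nodes into seed prices, and then covers greedily. Trying every size threshold avoids any need to know $q$.

### 3.1 Sampling and Pricing

Fix $\epsilon\in(0,1)$. If $V_I$ is empty, return the empty set. Otherwise draw $M=\lceil2k/\epsilon^2\rceil$ copies of $R_v$ for each $v\in V$, all independently. A copy is *blue* if $v\in V_I$ and *red* otherwise. Define
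$$f(S)=\tfrac1M\,\#\{\text{blue }R: R\cap S=\emptyset\},\qquad
\hat D(S)=f(S)+\tfrac1M\,\#\{\text{red }R:R\cap S\neq\emptyset\}.$$
For a threshold $\theta$, define the prices and the discarded mass by
$$c_\theta(u)=\tfrac1M\,\#\{\text{red }R: u\in R,\ |R|\le\theta\},\qquad
H_\theta=\tfrac1M\,\#\{\text{red }R:|R|>\theta\}.$$
With $c_\theta(S)=\sum_{u\in S}c_\theta(u)$, every $S$ satisfies
$$\hat D(S)\le f(S)+c_\theta(S)+H_\theta.\tag{4}$$
The size $|R|$ includes uninfected nodes, which the truncation in [1] removes. We need the full size because it determines the chance that random sources meet $R$.

### 3.2 Greedy Covering

**Algorithm 1: DISC**

1. Draw the RR sets as above.
2. For each $\theta=0,1,\dots,n$:
   - Start with $S=\emptyset$. Write $d(u)=f(S)-f(S\cup\{u\})$ for the current gain of $u$.
   - While some $u\in V_I$ has $d(u)>c_\theta(u)$, add such a node with the smallest ratio $c_\theta(u)/d(u)$.
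   - Call the resulting set $S_\theta$.
3. Return as $\hat S$ the set $S_\theta$ with the smallest $\hat D$.

**Lemma 1** (cf. [11])**.** For every $T\subseteq V_I$ and $t\ge0$,
$$f(S_\theta)+c_\theta(S_\theta)\le f(T)+t\,c_\theta(T)+e^{-t}k.$$

*Proof.* Put $b=c_\theta(T)$ and $\psi(g)=\inf_{t\ge0}(tb+e^{-t}g)$. The function $\psi$ is concave and nondecreasing. It equals $g$ for $g\le b$, and it has slope $b/g$ at $g>b$.

For the current set $S$, let $g=f(S)-f(T)$. We claim that $c_\theta(S)+\psi(g)$ never increases.

If $g\le b$, adding $u$ lowers $\psi$ by $d(u)>c_\theta(u)$.

Suppose $g>b$. Every blue set missed by $S$ and met by $T$ contributes to the gain of a node of $T$, so these gains sum to at least $g$. Hence some node of $T$ has positive gain and ratio at most $b/g<1$. The loop therefore continues, and the chosen node satisfies
$$c_\theta(u)\le d(u)\,b/g\le\psi(g)-\psi(g-d(u))$$
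by concavity. This proves the claim.

At termination $g\le b$, so $c_\theta(S_\theta)+g\le\psi(k)\le tb+e^{-t}k$. ∎

## 4. Algorithm Analysis

We first bound the cost of DISC by a surrogate cost of an arbitrary comparison set. We then show that this surrogate is small for random sources.

### 4.1 Approximation Guarantee

For real $\theta,t\ge0$, let
$$\phi(R,T)=\begin{cases}t\,|R\cap T|&\text{if }|R|\le\theta,\\ 1&\text{if }|R|>\theta,\end{cases}$$
and
$$\Phi(T)=e^{-t}k+\sum_{v\in V_I}\Pr[R_v\cap T=\emptyset]+\sum_{v\notin V_I}\mathbb E\,\phi(R_v,T).\tag{5}$$

**Lemma 2.** Fix any snapshot $V_I$, any $T\subseteq V_I$ and any $\theta,t\ge0$. In expectation over the samples of DISC,
$$\mathbb E D(\hat S,V_I)\le(1+\epsilon)\Phi(T)+\epsilon.$$

*Proof.* The case $k=0$ is trivial. The threshold $\theta$ acts like $\min(\lfloor\theta\rfloor,n)$, which DISC tries. By (4) and Lemma 1,
$$\hat D(\hat S)\le e^{-t}k+f(T)+t\,c_\theta(T)+H_\theta.$$
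Taking expectations gives $\mathbb E\hat D(\hat S)\le\Phi(T)$.

For fixed $S$, the variable $M\hat D(S)$ is a sum of independent indicators with total mean $MD(S,V_I)$. Put $a=1-e^{-\epsilon}\ge\epsilon/(1+\epsilon)$. Then
$$\mathbb E\exp\big(aMD(S,V_I)-\epsilon M\hat D(S)\big)\le1.$$
Sum over the $2^k$ subsets of $V_I$ and apply Jensen's inequality:
$$aM\,\mathbb E D(\hat S,V_I)-\epsilon M\,\mathbb E\hat D(\hat S)\le k\ln2.$$
The lemma follows because $k\ln2/(aM)\le\epsilon$. ∎

**Theorem 2.** In the setting of Definition 1, let $\eta$ be a noise bound and $L=\ln(1/\eta)$. For any $p\in[0,1)$, put $\mu=\ln\frac1{1-p}$. Then DISC satisfies $\mathbb E D(\hat S,V_I)\le(1+\epsilon)B+\epsilon$, where
$$B=\big(3+(1+\mu)L\big)\,\eta K+\sum_{v:\,p_v>p}(1-p_v).$$
The algorithm is not given $q$, $\eta$ or $p$.

*Proof.* Write $q=1-e^{-\gamma}$. Apply Lemma 2 with
$$T=S^*,\qquad t=L,\qquad\theta=(\mu+1/L)/\gamma,$$
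and average over the sources and the snapshot. The first term of (5) has mean $\eta K$. By (3), the second has mean $\sigma/2\le\eta K$.

For the third term, fix a node $v$ and a value $R$ of its fresh RR set. Let
$$e_v(R)=\Pr[v\notin V_I,\ R\cap S^*\ne\emptyset].$$
By (3), $\sum_v\mathbb E\,e_v(R_v)=\sigma/2$. We compare $\mathbb E[\mathbf 1_{v\notin V_I}\,\phi(R,S^*)]$ with $e_v(R)$, using the inequality $z\le(1+z)(1-e^{-z})$ for $z\geq0$.

*Case 1: $|R|\le\theta$.* Let $R'$ be the RR set of $v$ in the cascade that produced the snapshot. Condition on $R'$ and on $v\notin V_I$, which is the event $R'\cap S^*=\emptyset$. The nodes outside $R'$ are still independent sources with probability $q$.

Put $z=\gamma|R\setminus R'|\le\mu+1/L$. Conditionally, $|R\cap S^*|$ has mean at most $z$, and it is positive with probability $1-e^{-z}$. Therefore
$$\mathbb E[\mathbf 1_{v\notin V_I}\,\phi(R,S^*)]\le L(1+\mu+1/L)\,e_v(R)=\big(1+(1+\mu)L\big)\,e_v(R).$$

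*Case 2: $|R|>\theta$.* The expectation now equals $1-p_v$. If $p_v\le p$, then
$$\Pr[R\cap S^*=\emptyset]\le e^{-\mu-1/L}\le(1-p_v)e^{-1/L}.$$
Hence $e_v(R)\ge(1-p_v)(1-e^{-1/L})$, and so $1-p_v\le(1+L)\,e_v(R)$. If $p_v>p$, we keep the term $1-p_v$.

Averaging over $R$ and summing over $v$ bounds the mean of the third term by
$$\big(1+(1+\mu)L\big)\eta K+\sum_{v:\,p_v>p}(1-p_v).\qquad∎$$

**Corollary 1.** The guarantee of Theorem 2 holds with

- **(a)** $B=(L+2)^2\,\eta K$, on every network;
- **(b)** $B=(3+(1+\mu)L)\,\eta K$, if all $p_v\le p$;
- **(c)** $B=(L+4)\,\eta K$, if all $p_v\le1/(L+1)$.

Moreover, $\mathbb E D(\hat S,V_I)\le O(\log^2(2n/\epsilon))\,\sigma+O(\epsilon)$ on every network.

*Proof.* Part (b) is immediate. For (c), use $\mu=\ln(1+1/L)\le1/L$.

For (a), take $p=1/(1+\eta)$, so that $\mu\le L+1$. A node with $p_v>p$ has $1-p_v\le\eta p_v$, so the sum in $B$ is at most $\eta K$. Thus $B\le(L^2+2L+4)\eta K$.

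For the last claim, apply (a) with $\eta=\max(\sigma/2K,\ \epsilon^2/n^2)$ and use $K\le n$. This $\eta$ is below 1 because a rerun never misses a source. ∎

When $\sigma>0$, taking $\eta=\sigma/2K$ gives the factors stated in the introduction.

### 4.2 Arbitrary Snapshots

Theorem 2 assumes that the snapshot follows the model. The next result allows observation errors or a misspecified model.

**Theorem 3.** Let $S^*$ be drawn as in Definition 1, or uniformly among the sets of a fixed unknown size $s\ge1$. Let $V_I\supseteq S^*$ be chosen arbitrarily, with knowledge of $S^*$, before DISC runs. Put $K=\mathbb E|V(S^*)|$. If $\eta\in(0,1)$ satisfies $\mathbb E D(S^*,V_I)\le2\eta K$, then
$$\mathbb E D(\hat S,V_I)\le10(1+\epsilon)(L+1)^2\,\eta K+\epsilon.$$

*Proof.* In the fixed-size case put $q=s/n$. Take $t=L+1$, $\theta=t/q$ and $j=\lceil4t\rceil$. For a fixed set $R$, let $Y=|R\cap S^*|$ and $z=q|R|$. Both source distributions satisfy
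$$\Pr[Y=0]\le e^{-z},\qquad\mathbb E\binom Yj\le\frac{z^j}{j!}.$$
Define $Z_R=\binom Yj$ if $z\le t$, and $Z_R=\mathbf 1_{Y=0}$ otherwise. Since $Y\le(j-1)\mathbf 1_{Y\ge1}+\binom Yj$, in both cases
$$\phi(R,S^*)\le4t^2\,\mathbf 1_{Y\ge1}+tZ_R.$$

We claim that $\mathbb EZ_R\le2e^{-t}\Pr[Y\ge1]$. If $z>t$, this follows from $\Pr[Y=0]\le e^{-t}\le\frac12$. If $z\le t$, then
$$\mathbb EZ_R\le\frac zt\cdot\frac{t^j}{j!}\le\frac zt\Big(\frac e4\Big)^{4t}\le\frac zt\,e^{-t},
\qquad
\Pr[Y\ge1]\ge\frac zt(1-e^{-t})\ge\frac z{2t},$$
which proves the claim.

In (5), extend the sum of the nonnegative terms $tZ_{R_v}$ to all $v\in V$. That sum no longer depends on the snapshot, and its mean is at most $2te^{-t}K$. Also $\mathbb E|V_I|\le K+2\eta K\le3K$. Hence
$$\mathbb E\Phi(S^*)\le3e^{-t}K+8t^2\eta K+2te^{-t}K\le10t^2\eta K.$$
Lemma 2 completes the proof. ∎

### 4.3 Time Complexity

In the SI model, each of the $nM$ samples takes one shortest-path computation. For each threshold, pricing, greedy selection and the evaluation of $\hat D$ take $O(nMk)$ time with incidence lists. The total is $O\big(nk\epsilon^{-2}(|E|+n\log n+nk)\big)$ operations.

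## 5. A Matching Low-Degree Lower Bound

We now give evidence that the leading term of Corollary 1(c) is optimal. The failure of low-degree polynomials to separate two distributions is a standard form of evidence for average-case hardness [12, 15]. We encode a pair $(G,X)$ by its adjacency bits and snapshot bits.

**Theorem 4.** Fix a sufficiently small $\eta>0$. For a sequence of sizes $n\to\infty$, there are a random directed SI network $G$ with $\tau=2$ and a common edge probability $\beta=\beta(n)$, a source probability $q=q(n)$, and distributions $\mathbb P,\mathbb Q$ on pairs $(G,X)$ such that:

1. With probability $1-o(1)$, the network satisfies $\sigma\le2\eta K$ and $p_v\le1/(L+1)$ for all $v$.
2. $\mathbb P$ is within total variation distance $o(1)$ of the law of $(G,V_I)$ from Definition 1.
3. Under $\mathbb Q$, with probability $1-o(1)$, every $S\subseteq X$ has $D(S,X)\ge(L-3\ln L)\,\eta K$.
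4. For some $\kappa=\kappa(\eta)>0$, every polynomial $F$ of degree at most $n^\kappa$ satisfies
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

To see the consequence, suppose a polynomial-time algorithm improved $L+4$ in Corollary 1(c) to $(1-\xi)L$ for a fixed $\xi>0$, and take $\eta$ small. By Markov's inequality, under $\mathbb P$ it would find a solution of cost below $(1-\xi/2)L\eta K$ with constant probability. Under $\mathbb Q$, with high probability, no such solution exists. Costs can be estimated by simulation, so we would have an efficient test with constant advantage where all low-degree polynomials fail.

### 5.1 Construction

Let the integer $s$ tend to infinity, with $\eta$ fixed. Set
$$J=\lceil2L\rceil s,\qquad\lambda=s/J,\qquad\pi=1-e^{-\lambda},\qquad\delta=2\eta L,$$
$$\ell=\lceil4\delta^{-1}\ln s\rceil,\qquad N=\lceil s^3\pi^{-\ell}\rceil,\qquad K_0=\pi N\ell,\qquad\beta=s^{-2}.$$
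For small $\eta$ we have $\frac1{3L}\le\pi\le\frac1{2L}$ and $s^{20}\le N\le s^{O(1)}$.

Draw independent uniform *rows* $y_1,\dots,y_N\in[J]^\ell$. A *test* is a pair $j=(c,a)\in[\ell]\times[J]$. Row $i$ *covers* the $\ell$ tests $(c,y_i(c))$. For $U\subseteq[N]$, let $\Gamma(U)$ be the set of tests covered by rows in $U$.

The network has the following nodes and edges.

- There are *items* $(i,c)\in[N]\times[\ell]$, one *gate*, and a set $\Omega$ of $\lceil\eta K_0s^3\rceil$ *sinks*.
- Each test $j=(c,a)$ has two *bundles* $A_j,B_j$ of $s^5$ further nodes each. Its *territory* is $W_j=A_j\cup B_j\cup\{(i,c):y_i(c)=a\}$.
- Each item of row $i$ points to the gate, and to all of $A_j$ for every test $j$ covered by row $i$.
- Each node of $A_j$ points to all other nodes of $W_j$.
- The gate and all nodes of every $B_j$ point to all sinks.

For large $s$ we have $n\le Ns^4$. Choose $q$ so that $1-(1-q)^\ell=s/N$. Each row then contains a source with probability $s/N$, and $qN\ell=(1+o(1))s$.

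The territories are disjoint. By a Chernoff bound, with probability $1-o(1)$ every test is covered by $(1+o(1))N/J$ rows, and so every territory has size $(1+o(1))N/J$. Call such a network *balanced*.

**Lemma 3.** Let $S$ consist of some sinks and of $h$ items, whose rows form the set $U$. In a cascade from $S$:

- No territory $W_j$ with $j\notin\Gamma(U)$ has an infected node.
- With probability $1-e^{-\Omega(s)}$, all territories $W_j$ with $j\in\Gamma(U)$ are fully infected.
- The gate is infected with probability at most $2\beta h$.
- A sink outside $S$ can be infected only through the gate. This has probability $\beta(1-(1-\beta)^h)$.

*Proof.* At time 1, only the gate and the bundles $A_j$ with $j\in\Gamma(U)$ can be reached. Since $\tau=2$, and each seed item lies in a covered territory, the first, third and fourth claims follow.

For $j\in\Gamma(U)$, at least $s^3/2$ nodes of $A_j$ are infected at time 1, except with probability at most $e^{-s^3/8}$. Each remaining node of $W_j$ then escapes with probability at most $e^{-s/2}$. A union bound over the $s^{O(1)}$ nodes proves the second claim. ∎

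*Proof of parts 1 and 2 of Theorem 4.* Fix a balanced network. A source falls on a bundle or the gate with probability at most $s^8/N$. This event contributes at most $s^{12}=o(K_0)$ to $K$ and to $\sigma$. The expected number of sources in $\Omega$ is at most $s^5$, which is also negligible.

Outside that event, Lemma 3 applies. Each test is covered with probability $\pi+o(1)$, so every $p_v\le\pi+o(1)\le1/(L+1)$. The territories contribute $(1+o(1))K_0$ to $K$ and $o(K_0)$ to $\sigma$. The expected number of sinks infected through the gate is
$$(1+o(1))\,|\Omega|\,\beta\big(1-(1-q\beta)^{N\ell}\big)=(1+o(1))\,\eta K_0,$$
and they contribute at most twice this to $\sigma$. Thus
$$K=(1+\eta+o(1))K_0,\qquad\sigma\le(2+o(1))\eta K_0\le2\eta K.\tag{6}$$
This proves part 1.

Now let the rows be random again. Let $U$ be the set of rows containing a source, $x=\Gamma(U)$, and $\Omega_0=S^*\cap\Omega$. By Lemma 3, with probability $1-o(1)$ the snapshot equals
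$$X=\Omega_0\cup\bigcup_{j\in x}W_j.\tag{7}$$
Write $x_c=\{a:(c,a)\in x\}$. Let $\mathcal E$ be the event that $|U|\le2s$ and $\big||x_c|-\pi J\big|\le s^{2/3}$ for every $c$.

With probability $1-o(1)$, $|U|$ is within $s^{0.6}$ of $s$. Given such a set $U$, the number $|x_c|$ counts the bins occupied by $|U|$ balls thrown into $J$ bins, and its mean is $\pi J+O(s^{0.6})$. The bounded differences inequality and a union bound over $c$ give $\Pr[\mathcal E]=1-o(1)$.

Define $\mathbb P$ as the law of $(G,X)$, with $X$ given by (7), conditioned on $\mathcal E$. Part 2 follows. ∎

To define $\mathbb Q$, draw $(x,\Omega_0)$ as under $\mathbb P$. Then draw new uniform rows independently of $(x,\Omega_0)$, build $G$ from them, and define $X$ by (7).

### 5.2 Cost of Explaining the Null Snapshot

Each seed item costs about $\eta K_0/s$ through the gate. The next lemma shows that under $\mathbb Q$ about $sL$ rows are needed to reproduce $x$ approximately. Put
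$$m_0=\pi J\ell,\qquad z_0=\ln\frac1{12\delta L}=L-2\ln L-\ln24.$$

**Lemma 4.** Under $\mathbb Q$, with probability $1-o(1)$, every $T\subseteq[N]$ with $|T|\le z_0\pi J$ satisfies $|\Gamma(T)\,\triangle\,x|>\delta m_0$.

*Proof.* Fix $x$. Since $|x|=(1+o(1))m_0$, the claim holds for $T=\emptyset$.

Fix $T$ of size $r\ge1$, and put $z=r/(\pi J)\le z_0$, so that $r\ell=zm_0$. Fix a set $x'$ of tests with $|x'\triangle x|\le\delta m_0$. Its size $m$ lies between $m_0/2$ and $(1+2\delta)m_0$.

The exponential generating function for surjections onto an $i$-element set is $(e^z-1)^i$. So there are at most $r!\,z^{-r}(e^z-1)^i$ such surjections from an $r$-element set. Apply this in each coordinate, and use $r!\le er(r/e)^r$:
$$\begin{aligned}
\Pr[\Gamma(T)=x']&\le\Big(\frac{r!}{(zJ)^r}\Big)^{\ell}(e^z-1)^m\\
&\le(er)^\ell\,\pi^{r\ell}\exp\big(-zm_0+zm-me^{-z}\big)\\
&\le(er)^\ell\,\pi^{r\ell}\exp\big((2\delta L-6\delta L)m_0\big).
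\end{aligned}$$
The last step uses $z\le L$ and $e^{-z}\ge12\delta L$.

Since $4\ln s\le\delta\ell$, the number of choices of $T$ is at most
$$N^r\le s^{4r}\pi^{-r\ell}\le e^{\delta Lm_0}\pi^{-r\ell}.$$
Since $\delta\pi\ge2\eta/3$, the number of choices of $x'$ is at most
$$\big(e/(\delta\pi)\big)^{\delta m_0}\le e^{2\delta Lm_0}.$$
The total failure probability for size $r$ is therefore at most $(er)^\ell e^{-\delta Lm_0}$. As $r\le Ls$ and $m_0\ge s\ell/2$, the sum over $r$ is $o(1)$. ∎

*Proof of part 3 of Theorem 4.* With probability $1-o(1)$, the network is balanced, $|\Omega_0|=o(|\Omega|)$, and the conclusion of Lemma 4 holds. Take any $S\subseteq X$. It cannot contain the gate, so there are three cases.

- *$S$ contains a bundle node.* With probability at least $\frac12$, a node of some $B_j$ is infected by time 1. The uninfected sinks then give cost at least $(\frac12-o(1))\beta|\Omega|\ge\eta K_0s/3$.
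- *$S$ has no bundle node and uses at most $z_0\pi J$ rows.* By Lemmas 3 and 4, more than $\delta m_0$ territories have the wrong state. The cost is at least $(1-o(1))\delta m_0N/J=(2-o(1))L\eta K_0$.
- *$S$ has no bundle node and uses more than $z_0\pi J$ rows.* By Lemma 3, the uninfected sinks give cost at least
$$(1-o(1))\,|\Omega|\,\beta^2z_0\pi J=(1-o(1))\,\frac\pi\lambda\,z_0\,\eta K_0.$$

We have $\pi/\lambda\ge1-\lambda/2\ge1-\frac1{4L}$. So in every case the cost is at least $(z_0-1)\eta K_0$ for large $s$. By (6), this exceeds $(L-3\ln L)\eta K$ when $\eta$ is small. ∎

### 5.3 Indistinguishability

*Proof of part 4 of Theorem 4.* Let $F$ have degree at most $d=s^{2/3}$, which is $n^{\Omega(1)}$. Condition on $(x,\Omega_0)$, whose law is the same under $\mathbb P$ and $\mathbb Q$. Until the last step, all expectations are conditional on this pair.

Every adjacency bit and every snapshot bit now depends on at most one row. The orthogonal (Efron–Stein) decomposition under uniform rows is therefore
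$$F=\sum_{I\subseteq[N],\ |I|\le d}F_I.$$
Here $F_I$ depends only on the rows in $I$, and it averages to zero over any one of them. Writing $\|\cdot\|$ for the $L^2$ norm under uniform rows, we have $F_\emptyset=\mathbb E_{\mathbb Q}F$ and $\sum_{I\ne\emptyset}\|F_I\|^2=\operatorname{Var}_{\mathbb Q}F$.

Under $\mathbb P$, given also $U$, the rows outside $U$ are uniform and independent of all other rows. Hence $F_I$ has mean zero unless $I\subseteq U$. Given its size, $U$ is uniform. So for $|I|=r$,
$$\Pr[I\subseteq U]\le(2s/N)^r.$$

Now fix $U\supseteq I$. In each coordinate $c$, independently, the map $i\mapsto y_i(c)$ is a uniform surjection from $U$ onto $x_c$. Prescribe its values on $I$, all within $x_c$. The number of completions depends only on the number of distinct prescribed values, and is nondecreasing in that number. There are at least $(|x_c|-r)^r$ injective prescriptions, all equally likely. Hence every prescription has probability at most $(|x_c|-r)^{-r}$.

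The density of the rows in $I$, relative to uniform rows, is thus at most
$$\Big(\frac J{\pi J-2s^{2/3}}\Big)^{r\ell}\le(2\pi^{-\ell})^r,$$
because $\ell=O(\log s)$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}F_I|\le(2s/N)^r(2\pi^{-\ell})^{r/2}\,\|F_I\|.$$
Sum over nonempty $I$ and apply Cauchy–Schwarz again. Since $N\ge s^3\pi^{-\ell}$, for large $s$ we get
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\operatorname{Var}_{\mathbb Q}F\cdot\sum_{r\ge1}\Big(\frac{8s^2\pi^{-\ell}}N\Big)^r\le\frac9s\operatorname{Var}_{\mathbb Q}F.$$

Finally, average over $(x,\Omega_0)$. By Jensen's inequality and the law of total variance, the same bound holds without the conditioning. ∎

## 6. Discussion and Conclusion

With random sources, a snapshot on any network can be explained within a polylogarithmic factor of the ground-truth cost, in expectation. The factor depends only on how reproducible the cascade is. Theorem 2 also extends to two further settings with the same proof.

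*Non-uniform sources.* Suppose $u$ is a source independently with probability $1-e^{-\gamma w_u}$, for known weights $w_u\ge0$ and unknown $\gamma$. Replace $|R|$ by the weight of $R$, and let $\theta$ range over 0 and the weights of the sampled sets.

*Non-progressive models.* Nguyen et al. [1] ask about models with recovery. Consider SIS dynamics in which a node is infected at the next step if it receives a transmission, or if it is infected now and does not recover. Equation (1) holds, using paths in the time-expanded graph. Sources may have recovered, so we allow $\hat S\subseteq V$, let the greedy step range over $V$, and take $M=\lceil2n/\epsilon^2\rceil$.

Our results have limits. They bound the cost of the explanation and do not say that $\hat S$ contains the true sources. When $\eta$ is close to 1, the empty set already satisfies our bounds. Theorem 4 is a low-degree bound and not a reduction from a standard hardness assumption. Finally, the upper and lower bounds match in order only when infection probabilities stay away from 1. Whether a factor of $O(1+\ln\frac1\eta)$ is achievable on every network remains open.
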